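\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\VV}{\mathscr{V}}
\newcommand{\XX}{\mathscr{X}}
\newcommand{\YY}{\mathscr{Y}}
\newcommand{\LV}{\mathscr{L}^{2}_{\mathscr{V}}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\FF}{\mathcal{F}}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}

\title{A short existence proof for joint image reconstruction and motion estimation with a TV-regularized template}
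\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The model of Chen, Gris and \"Oktem recovers a template image and a diffeomorphic motion from indirect measurements. Wei and Chen stated that its time-discretized version has a minimizer whose template lies in $BV\cap\LL^\infty$. The setting is a bounded Lipschitz open set in $\R^N$, $N\ge2$, with velocities in an admissible Hilbert space, squared $\LL^2$ discrepancy, total variation regularization, positive regularization parameters, and forward operators that are linear and bounded on $\LL^p$ for some $1\le p<N/(N-1)$. This paper gives a short proof of that theorem. We minimize over all of $BV$ and show afterwards that the optimal template is bounded, using the compact embedding of $BV$ in $\LL^p$ for both steps. The second step replaces an $\LL^\infty$ Poincar\'e inequality in the original argument, which fails for $N\ge2$. The assumption that some forward operator does not annihilate constants is not needed.
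\end{abstract}

\noindent\textbf{Keywords.} Spatiotemporal imaging, motion estimation, total variation, existence of minimizers, optimal control, transport equation

\section{Introduction}

When a moving organ is scanned, each part of the data comes from a different configuration of the object. It is then natural to recover the image and the motion together, by minimizing a single functional. Burger, Dirks and Sch\"onlieb \cite{BDS} did so with total variation (TV) penalties on both unknowns. Chen, Gris and \"Oktem \cite{CGO} instead describe the image sequence as one unknown template carried by a flow of diffeomorphisms. Their model can be read as an optimal control problem for the transport equation. The main theorem of Wei and Chen \cite[Section~4]{WC} asserts that its time-discretized version has a minimizer with template in $BV\cap\LL^\infty$.

Existence results for such models follow two approaches. The first works with the transport equation, as Chen and Lorenz \cite{CL} and Jarde and Ulbrich \cite{JU} do for image sequence interpolation. The argument of \cite{WC} is of this kind. It combines $BV$ estimates for mollified and transported images, uniqueness of renormalized solutions in the sense of DiPerna and Lions \cite{DL}, a stability theorem, and a double limit. It also needs an $\LL^\infty$ bound on a minimizing sequence. In the October 2023 version, this bound is drawn from the inequality $\|h\|_{\LL^\infty}\le C|Dh|(\Omega)$ for $h$ of mean zero. That inequality is false for $N\ge2$, and minimizing sequences can be unbounded in $\LL^\infty$ (Remark~\ref{rem:gap}).

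The second approach works with the flow and uses its continuity under weak convergence of the velocity \cite{DGM,Y}. It gives existence for indirect registration in the work of Chen and \"Oktem \cite{CO} and of Lang, Neumayer, \"Oktem and Sch\"onlieb \cite{LNOS}. Closest to our use of it is the work of Neumayer and Topalovic \cite{NT}, who add an unknown TV-penalized source to the deformed template. In these three papers the template is given, so its boundedness is not at issue.

For TV regularization of a fixed linear inverse problem, boundedness of minimizers was proved by Bredies, Iglesias and Mercier \cite[Propositions~1 and~2]{BIM}, and their result could be combined with the second approach. Their proof passes through convex duality, the level-set description of TV subgradients, and an isoperimetric inequality. It also covers the exponent $p=N/(N-1)$, which is treated neither in \cite{WC} nor here.

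\medskip
\noindent\textbf{Contributions.} We prove the theorem of Wei and Chen in its full setting, recalled in Section~\ref{sec:setting}. We follow the second approach, and the main simplification is Lemma~\ref{lem:bounded}. If an optimal template were unbounded, the parts removed by truncating it at height $k$, normalized in $\LL^p$, would be bounded in $BV$ and would tend to zero pointwise. This contradicts the compact embedding already used to find the minimizer. No duality, level-set analysis, or isoperimetric inequality enters this step.

The minimization needs no $BV$ estimate of a transported image and no mollification of the template. The transport equation is solved once, with explicit test functions and without renormalization theory. The results quoted without proof are textbook facts about $BV$ functions and ordinary differential equations (Theorems~\ref{thm:BV} and~\ref{thm:flow}). The proof allows a disconnected image domain, and it drops the hypothesis of \cite{WC} that some forward operator is nonzero on constants.

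The devices themselves are classical. Comparison with a truncation goes back to Stampacchia \cite{S}, and normalizing a sequence to contradict compactness is the usual proof of the Poincar\'e inequality \cite[Section~5.8]{E}. The two results of Section~\ref{sec:closure} are known in substance, and we prove them to keep the argument complete.

\medskip
\noindent\textbf{Outline.} Section~\ref{sec:prelim} fixes the tools and the problem. Section~\ref{sec:closure} solves the constraint and shows that its solution depends continuously on the unknowns. Section~\ref{sec:existence} proves the existence theorem.

\section{Mathematical preliminaries}\label{sec:prelim}

Throughout, $\Omega\subset\R^N$ is a bounded open set with Lipschitz boundary, $N\ge2$, and $1\le p<N/(N-1)$. We write $\|\cdot\|_p$ for the norm of $\LL^p(\Omega)$, and $f_t$ for $f(t,\cdot)$.

\subsection{Functions of bounded variation}

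The total variation of $u\in\LL^1(\Omega)$ is
\[
|Du|=\sup\Big\{\int_\Omega u\dive\xi\,dx:\ \xi\in\CC^1_c(\Omega;\R^N),\ |\xi|\le1\Big\},
\]
and $BV(\Omega)$ is the space on which the norm $\|u\|_1+|Du|$ is finite.

\begin{theorem}[{\cite[Chapter~3]{AFP}}]\label{thm:BV}
The following statements hold.
\begin{enumerate}[(i)]
\item The total variation is lower semicontinuous on $\LL^1(\Omega)$, and it vanishes exactly on the locally constant functions.
\item Each $u\in BV(\Omega)$ is the $\LL^1$ limit of smooth functions $u_n$ with $\|\nabla u_n\|_1\to|Du|$.
\item $BV(\Omega)$ is compactly embedded in $\LL^p(\Omega)$.
\end{enumerate}
\end{theorem}

For $k>0$ let $u^{(k)}=\max\{-k,\min\{u,k\}\}$. Then
\begin{equation}\label{eq:split}
|Du^{(k)}|+|D(u-u^{(k)})|\le|Du|\qquad\text{for all }u\in BV(\Omega).
\end{equation}
Indeed, for smooth $u$ the two gradients on the left are $\mathbf 1_{\{|u|<k\}}\nabla u$ and $\mathbf 1_{\{|u|\ge k\}}\nabla u$, so equality holds. Since truncation is continuous on $\LL^1(\Omega)$, the general case follows from (ii) and (i).

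\subsection{Flows of admissible velocity fields}

Let $\VV$ be an \emph{admissible} Hilbert space, that is, one continuously embedded in $\CC^1_0(\Omega;\R^N)$. Its elements, extended by zero, are Lipschitz on $\R^N$, and there is a constant $c$ such that
\begin{equation}\label{eq:adm}
\|w\|_\infty+\operatorname{Lip}(w)+\|\dive w\|_\infty\le c\|w\|_{\VV}\qquad\text{for all }w\in\VV.
\end{equation}
We write $\LV$ for the Hilbert space $\LL^2([0,1];\VV)$, and $\|\bv\|$ for its norm.

\begin{theorem}[{\cite[Chapter~8]{Y}}]\label{thm:flow}
Let $\bv\in\LV$. For $s\in[0,1]$ and $x\in\Omega$, the equation
\begin{equation}\label{eq:flow}
\phi^{\bv}_{s,t}(x)=x+\int_s^t\bv_\tau\big(\phi^{\bv}_{s,\tau}(x)\big)\,d\tau,\qquad t\in[0,1],
\end{equation}
has a unique solution, which is continuous in $(s,t,x)$. Each $\phi^{\bv}_{s,t}$ is a $\CC^1$-diffeomorphism of $\Omega$ with inverse $\phi^{\bv}_{t,s}$. Its differential solves the linearized equation $\partial_t\nabla\phi^{\bv}_{s,t}=(\nabla\bv_t\circ\phi^{\bv}_{s,t})\nabla\phi^{\bv}_{s,t}$.
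\end{theorem}

By Liouville's formula, the Jacobian is
\begin{equation}\label{eq:jac}
j_t(y):=\det\nabla\phi^{\bv}_{0,t}(y)=\exp\int_0^t(\dive\bv_\tau)\big(\phi^{\bv}_{0,\tau}(y)\big)\,d\tau .
\end{equation}
The flow acts on images through the linear operators $U^{\bv}_tu:=u\circ\phi^{\bv}_{t,0}$. A change of variables gives
\begin{equation}\label{eq:Ubound}
\|U^{\bv}_tu\|_p^p=\int_\Omega|u|^pj_t\,dy\le e^{c\|\bv\|}\|u\|_p^p .
\end{equation}
For $u\in\LL^p(\Omega)$, the curve $t\mapsto U^{\bv}_tu$ is continuous in $\LL^p(\Omega)$. This follows from dominated convergence if $u\in\CC_c(\Omega)$, and from density and \eqref{eq:Ubound} in general.

\subsection{Problem setting}\label{sec:setting}

Let $\XX=BV(\Omega)\cap\LL^\infty(\Omega)$, and let $\YY=\LL^2(\widetilde\Omega)$ be the data space. We are given times $t_1,\dots,t_T\in[0,1]$, data $g_i\in\YY$, bounded linear operators $\TT_i:\LL^p(\Omega)\to\YY$, and parameters $\mu_1,\mu_2>0$. (Positivity of the parameters is tacit in \cite{WC}.) The optimal control problem is
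\begin{equation}\label{eq:P}
\min_{f_0\in\XX,\ \bv\in\LV}\ \frac1T\sum_{i=1}^T\Big(\|\TT_if_{t_i}-g_i\|_{\YY}^2+\mu_2\int_0^{t_i}\|\bv_\tau\|_{\VV}^2\,d\tau\Big)+\mu_1|Df_0|,
\end{equation}
subject to
\begin{equation}\label{eq:transport}
\partial_tf+\bv\cdot\nabla f=0\quad\text{in }(0,1)\times\Omega,\qquad f(0,\cdot)=f_0 .
\end{equation}

\section{Closure of the transport constraint}\label{sec:closure}

\subsection{Existence and uniqueness of the state}

As in \cite{WC}, the constraint is understood in the class of bounded weak solutions.

\begin{definition}
A function $f\in\LL^\infty((0,1)\times\Omega)$ is a \emph{weak solution} of \eqref{eq:transport} if
\begin{equation}\label{eq:weak}
\int_0^1\!\!\int_\Omega f\,\big[\partial_t\varphi+\dive(\varphi\bv)\big]\,dx\,dt=-\int_\Omega f_0\,\varphi(0,\cdot)\,dx
\end{equation}
for all $\varphi\in\CC^\infty_c([0,1)\times\Omega)$.
\end{definition}

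Uniqueness will follow by testing with a bump that travels along one trajectory. The resulting error term is the commutator of \cite{DL}, which here can be estimated pointwise.

\begin{lemma}\label{lem:state}
For $f_0\in\LL^\infty(\Omega)$ and $\bv\in\LV$, the unique weak solution of \eqref{eq:transport} is $f_t=U^{\bv}_tf_0$.
\end{lemma}

\begin{proof}
For this $f$, the substitution $x=\phi^{\bv}_{0,t}(y)$ and \eqref{eq:jac} turn the left side of \eqref{eq:weak} into
\[
\int_\Omega f_0(y)\int_0^1\frac{d}{dt}\Big[\varphi\big(t,\phi^{\bv}_{0,t}(y)\big)\,j_t(y)\Big]\,dt\,dy ,
\]
which equals the right side.

Conversely, let $f$ be a bounded Borel representative of a weak solution. Diffeomorphisms preserve null sets, so by Fubini's theorem almost every $y\in\Omega$ has two properties: $y$ is a Lebesgue point of $f_0$, and $\gamma(t):=\phi^{\bv}_{0,t}(y)$ is a Lebesgue point of $f_t$ for almost every $t$. Fix such a $y$. Let $\rho_\varepsilon$ be the standard mollifier, with $\varepsilon<\dist(\gamma([0,1]),\partial\Omega)$, and let $\eta\in\CC_c^\infty([0,1))$. Then \eqref{eq:weak} holds for $\varphi(t,x)=\eta(t)\rho_\varepsilon(x-\gamma(t))$, as one sees by approximating $\gamma$ in $W^{1,1}$ by smooth curves. We have
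\begin{gather*}
\partial_t\varphi+\dive(\varphi\bv)=\eta'(t)\rho_\varepsilon(x-\gamma(t))+\eta(t)k_\varepsilon(t,x),\\
k_\varepsilon(t,x):=\dive_x\Big[\rho_\varepsilon(x-\gamma(t))\big(\bv_t(x)-\bv_t(\gamma(t))\big)\Big].
\end{gather*}
The function $k_\varepsilon(t,\cdot)$ vanishes outside $B(\gamma(t),\varepsilon)$ and has integral zero. By \eqref{eq:adm} it is bounded by $C\varepsilon^{-N}\|\bv_t\|_{\VV}$. Hence
\[
\Big|\int_\Omega f_t\,k_\varepsilon(t,\cdot)\,dx\Big|\le C\|\bv_t\|_{\VV}\,\varepsilon^{-N}\int_{B(\gamma(t),\varepsilon)}\big|f_t(x)-f_t(\gamma(t))\big|\,dx ,
\]
which tends to $0$ with $\varepsilon$ for almost every $t$. Since $f$ is bounded, dominated convergence in \eqref{eq:weak} gives
\[
\int_0^1\eta'(t)f_t(\gamma(t))\,dt=-\eta(0)f_0(y)=\int_0^1\eta'(t)f_0(y)\,dt .
\]
Every function in $\CC_c^\infty((0,1))$ occurs as $\eta'$, so $f_t(\phi^{\bv}_{0,t}(y))=f_0(y)$ for almost every $t$. By Fubini's theorem again, $f_t=U^{\bv}_tf_0$ for almost every $t$.
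\end{proof}

The slices $f_{t_i}$ in \eqref{eq:P} are those of the time-continuous representative, so $f_{t_i}=U^{\bv}_{t_i}f_0$.

\begin{remark}
If $f_0\in\XX$, the state is also bounded in $BV(\Omega)$ uniformly in time, as in \cite{WC}. Indeed, Gronwall's lemma gives $|\nabla\phi^{\bv}_{t,0}|\le e^{c\|\bv\|}$. The chain rule and \eqref{eq:Ubound} with $p=1$ then give $|D(U^{\bv}_tu)|\le e^{2c\|\bv\|}|Du|$ for smooth $u$, and Theorem~\ref{thm:BV}(i),(ii) extend this to $BV(\Omega)$. We do not use this fact below.
\end{remark}

\subsection{Convergence of the states}

The next lemma is the weak continuity of flows \cite{DGM,Y}, followed by a density argument; compare \cite[Section~2]{NT}.

\begin{lemma}\label{lem:conv}
If $u_n\to u$ in $\LL^p(\Omega)$ and $\bv^n\rightharpoonup\bv$ in $\LV$, then $U^{\bv^n}_su_n\to U^{\bv}_su$ in $\LL^p(\Omega)$ for every $s\in[0,1]$.
\end{lemma}

\begin{proof}
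Let $M=\sup_n\|\bv^n\|<\infty$ and fix $x\in\Omega$. For $t\in[0,s]$ put $\gamma(t)=\phi^{\bv}_{s,t}(x)$ and $d_n(t)=|\phi^{\bv^n}_{s,t}(x)-\gamma(t)|$. By \eqref{eq:flow}, \eqref{eq:adm} and the Cauchy--Schwarz inequality,
\[
d_n(t)\le\Big|\int_t^s(\bv^n_\tau-\bv_\tau)(\gamma(\tau))\,d\tau\Big|+cM\Big(\int_t^sd_n^2\,d\tau\Big)^{1/2}.
\]
The first integral is a bounded linear function of $\bv^n-\bv$ with values in $\R^N$, so it tends to $0$. Since $d_n\le\operatorname{diam}\Omega$, Fatou's lemma shows that $d=\limsup_nd_n$ satisfies $d(t)^2\le c^2M^2\int_t^sd^2\,d\tau$. Gronwall's lemma gives $d=0$. Thus $\phi^{\bv^n}_{s,0}\to\phi^{\bv}_{s,0}$ pointwise.

By dominated convergence, $U^{\bv^n}_sh\to U^{\bv}_sh$ in $\LL^p(\Omega)$ for $h\in\CC_c(\Omega)$. These functions are dense, and the operators are uniformly bounded by \eqref{eq:Ubound}. Therefore $U^{\bv^n}_su\to U^{\bv}_su$ and $U^{\bv^n}_s(u_n-u)\to0$.
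\end{proof}

\section{Existence of a minimizer}\label{sec:existence}

We first show that boundedness of the template follows from minimality.

\begin{lemma}\label{lem:bounded}
Let $F:\LL^p(\Omega)\to\R$ be Lipschitz on bounded sets, and let $\mu>0$. If $u$ minimizes $F(u)+\mu|Du|$ over $BV(\Omega)$, then $u\in\LL^\infty(\Omega)$.
\end{lemma}

\begin{proof}
Put $r_k=u-u^{(k)}$ for $k\in\mathbb N$. Let $L$ be a Lipschitz constant of $F$ on the ball $\{h:\|h\|_p\le\|u\|_p\}$, which contains every $u^{(k)}$. By \eqref{eq:split} and minimality,
\[
\mu|Dr_k|\le\mu|Du|-\mu|Du^{(k)}|\le F(u^{(k)})-F(u)\le L\|r_k\|_p .
\]
Suppose that $u\notin\LL^\infty(\Omega)$. Then no $r_k$ is zero, and the functions $w_k=r_k/\|r_k\|_p$ are bounded in $BV(\Omega)$. By Theorem~\ref{thm:BV}(iii), a subsequence converges in $\LL^p(\Omega)$ to a function of norm $1$. But $w_k(x)=0$ as soon as $k\ge|u(x)|$, so the limit is $0$, a contradiction.
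\end{proof}

\begin{theorem}\label{thm:main}
Let $\Omega\subset\R^N$, $N\ge2$, be a bounded open set with Lipschitz boundary, let $\VV$ be an admissible Hilbert space, and let $1\le p<N/(N-1)$ and $\mu_1,\mu_2>0$. For $i=1,\dots,T$ let $t_i\in[0,1]$, let $g_i\in\LL^2(\widetilde\Omega)$, and let $\TT_i:\LL^p(\Omega)\to\LL^2(\widetilde\Omega)$ be linear and bounded. Then problem \eqref{eq:P}--\eqref{eq:transport} has a solution
\[
(f_0^*,\bv^*)\in\big(BV(\Omega)\cap\LL^\infty(\Omega)\big)\times\LV .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:state}, the task is to minimize over $\XX\times\LV$ the functional
\begin{equation}\label{eq:J}
\JJ(u,\bv)=\FF(u,\bv)+\frac{\mu_2}{T}\sum_{i=1}^T\int_0^{t_i}\|\bv_\tau\|_{\VV}^2\,d\tau+\mu_1|Du|,
\end{equation}
where $\FF(u,\bv)=\frac1T\sum_i\|\TT_iU^{\bv}_{t_i}u-g_i\|_{\YY}^2$. Let $(u_n,\bv^n)$ be a minimizing sequence for $\JJ$ on the larger space $BV(\Omega)\times\LV$.

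\emph{Step 1: bounds.} Setting $\bv^n_t=0$ for $t>\max_it_i$ does not change $\JJ$. After this, $\|\bv^n\|$, $|Du_n|$ and $\|\TT_iU^{\bv^n}_{t_i}u_n\|_{\YY}$ are bounded, and we may assume that $\bv^n\rightharpoonup\bv^*$ in $\LV$.

Trajectories are connected, so every $U^{\bv}_t$ fixes the locally constant functions. Hence $\JJ$ does not change when we add to $u$ an element of the linear space
\[
K=\{z\in BV(\Omega):\ |Dz|=0\text{ and }\TT_iz=0\text{ for all }i\}.
\]
We may therefore assume that $\|u_n\|_p\le\dist(u_n,K)+1$, the distance being taken in $\LL^p(\Omega)$. (If $\Omega$ is connected and some $\TT_i1\ne0$, then $K=\{0\}$ and this is automatic.)

Suppose that $\|u_n\|_p\to\infty$ along a subsequence, and put $w_n=u_n/\|u_n\|_p$. Then $|Dw_n|\to0$ and $\dist(w_n,K)\to1$. By Theorem~\ref{thm:BV}, a further subsequence converges in $\LL^p(\Omega)$ to a locally constant function $w$. Lemma~\ref{lem:conv} gives
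\[
\TT_iw=\TT_iU^{\bv^*}_{t_i}w=\lim_{n}\frac{\TT_iU^{\bv^n}_{t_i}u_n}{\|u_n\|_p}=0\qquad\text{for all }i.
\]
So $w\in K$, which contradicts $\dist(w_n,K)\to1$. Thus $(u_n)$ is bounded in $\LL^p(\Omega)$, and hence in $BV(\Omega)$.

\emph{Step 2: passage to the limit.} By Theorem~\ref{thm:BV} we may assume that $u_n\to f_0^*$ in $\LL^p(\Omega)$, with $f_0^*\in BV(\Omega)$. Lemma~\ref{lem:conv} gives $\FF(u_n,\bv^n)\to\FF(f_0^*,\bv^*)$. The second term of \eqref{eq:J} is weakly lower semicontinuous on $\LV$, and the third is lower semicontinuous on $\LL^1(\Omega)$. So $(f_0^*,\bv^*)$ minimizes $\JJ$ over $BV(\Omega)\times\LV$.

\emph{Step 3: boundedness.} By \eqref{eq:Ubound}, $\FF(\cdot,\bv^*)$ is a finite sum of squared norms of continuous affine maps on $\LL^p(\Omega)$, so it is Lipschitz on bounded sets. Lemma~\ref{lem:bounded} gives $f_0^*\in\LL^\infty(\Omega)$. The pair $(f_0^*,\bv^*)$ therefore belongs to $\XX\times\LV$ and minimizes $\JJ$ there.
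\end{proof}

The functional \eqref{eq:J} is the objective of the time-discretized model of \cite{CGO} in its original form, in which the constraint is the flow equation. So we also recover the corollary in \cite[Section~4]{WC}.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, the flow-constrained model $\min_{\XX\times\LV}\JJ$ has a solution.
\end{corollary}

\begin{remark}\label{rem:gap}
An arbitrary minimizing sequence need not be bounded in $\LL^\infty(\Omega)$. Take $x_0\in\Omega$ and $b_\varepsilon=\varepsilon^{-1/2}\mathbf 1_{B(x_0,\varepsilon)}$. As $\varepsilon\to0$, the $BV$ norm of $b_\varepsilon$ is $O(\varepsilon^{N-3/2})$ and tends to $0$, while $\|b_\varepsilon\|_\infty\to\infty$. Thus $(f_0^*+b_\varepsilon,\bv^*)$ is a minimizing family in $\XX\times\LV$ whose templates are unbounded in $\LL^\infty(\Omega)$. Subtracting from $b_\varepsilon$ its mean also disproves the inequality $\|h\|_\infty\le C|Dh|$ for functions of mean zero that is used in \cite[Section~4]{WC}.
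\end{remark}

\section{Conclusion}

The existence theorem of Wei and Chen holds in the setting of Section~\ref{sec:setting}, with no condition on how the forward operators act on constants. Once the state is written as the template composed with the inverse flow, the direct method gives a minimizer with template in $BV(\Omega)$. Because $p<N/(N-1)$, the compact embedding that produces this template also shows that it is bounded.

\end{document}
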